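# Outlier Transfer Is Fast at Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In Neyman-Pearson classification, the value of outliers from a related source is commonly expressed by a *transfer exponent* $\rho$, which can be arbitrarily large even when source and target share their optimal rule. This exponent refers to one operating point, that is, to one threshold on the source density ratio. We ask at how many thresholds it can be large. For a source ratio without ties and a bounded target ratio, with no relation assumed between them, we show the following.

- Among rules meeting the Type-I constraint, $2$ is a transfer exponent at almost every threshold, and $1$ is a transfer exponent at almost every threshold where the source solution also solves the target problem. The thresholds at which an exponent $\rho$ fails have Hausdorff dimension at most $1/(\rho-1)$ and $1/(2\rho-1)$ respectively. Both bounds are attained.
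- Outside a set of thresholds of measure $q$, the target excess error of every such rule is at most $4\Delta$ plus $O(1/q)$ times its source excess error. Here $\Delta$ bounds the target excess error of the source solutions at nearby thresholds.
- For bounded ratios and VC classes containing the optimal rules, we give an adaptive rate that involves no exponent or margin assumption. For classes such as halfspaces it is minimax up to logarithms, jointly in $q$, $\Delta$, the dimension and both outlier sample sizes. For $\Delta=0$ and fixed $q$ and dimension, it is $n_S^{-1/6}(n_S+n_T)^{-1/2}$.

## 1 Introduction

An outlier detector should catch as much as possible of a rare class $\mu_T$, while raising false alarms on at most a fraction $\alpha$ of a common class $\mu_0$. When examples from $\mu_T$ are few, one may add examples from a related *source* $\mu_S$. Kalan and Kpotufe (2023) showed that with $n_S$ source outliers, $n_T$ target outliers and a class of VC dimension $d$, the minimax excess Type-II error is, up to logarithms,

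$$
\min\Big\{\Delta+\Big(\frac d{n_S}\Big)^{\frac1{2\rho}},\ \Big(\frac d{n_T}\Big)^{\frac12}\Big\}. \tag{1.1}
$$

Here $\Delta$ is the target excess error of the source solution, and $\rho\ge1$ is their outlier transfer exponent. They also observed that quite different distributions can be *equivalent*, meaning $\Delta=0$, at every level $\alpha$, and that equivalence at a level puts no bound on $\rho$ at that level.

A single triple $(\mu_0,\mu_S,\mu_T)$ therefore has a whole profile of exponents along the ROC curve. Our question is how much of this profile can be bad. *Can a source have the right solution at every operating point, and yet be slow to reveal it at all of them?*

It cannot. Index the operating points by the threshold $\lambda$ on $d\mu_S/d\mu_0$. Under equivalence, a large exponent at $\lambda$ requires the target ratio to rise infinitely faster than the source ratio there, and a monotone function has only a finite total rise. Theorem 3.1 turns this into sharp dimension bounds. It needs equivalence only at the threshold in question, and it also covers triples that are nowhere equivalent.

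Without equivalence, the best exponent can be $2$ at every threshold. Theorem 3.2 shows that even this does not slow transfer down. After multiplying $\Delta$ by a constant, source error converts *linearly* into target error at most thresholds. The inequality holds for all rules at once, so it applies to any method of learning the source problem.

We then determine the rate attainable outside a set of thresholds of measure $q$ (Theorems 4.1 and 4.3). For $q^2n_S\ge d$ it is, up to logarithms,

$$
\min\Big\{\Delta+\Big(\frac d{q^2n_S}\Big)^{\frac16}\Big(\frac d{q^2n_S+n_T}\Big)^{\frac12},\ \Big(\frac d{n_T}\Big)^{\frac12}\Big\}. \tag{1.2}
$$

For fixed $q$, source data alone give $\Delta+(d/n_S)^{2/3}$, which improves on (1.1) even at $\rho=1$. When $\Delta=0$ and $d\ll n_S\ll n_T$, the rate (1.2) is of smaller order than the minimax rate of either sample alone.

### 1.1 Related Work

The closest work is that of Kalan and Kpotufe (2023), whose exponent adapts the one of Hanneke and Kpotufe (2019). Kalan et al. (2025a) treat surrogate losses. Kalan et al. (2025b) allow $\mu_0$ to shift and replace the exponent by a modulus. All three outlier papers fix $\alpha$ and take the exponent or modulus as a parameter of the bound. Scott (2019) proves consistency when the two ratios are monotonically related.

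In ordinary classification, Hanneke and Kpotufe (2019) obtain fast rates from an exponent together with a noise condition. Cai and Wei (2021) and Reeve et al. (2021) assume quantitative links between regression functions. Hanneke and Kpotufe (2024) express optimal rates through moduli of transfer, and characterize when two samples are jointly better than either one. Chen and Feng (2026) compute the best affine bounds on target excess risk in terms of the excess risk of a given training mixture. These results describe transfer in terms of how the two problems compare near one decision boundary. We show that at most boundaries this comparison is favorable without being assumed. Our procedure uses the confidence-set idea of Hanneke and Kpotufe, followed by the comparison step of Kalan and Kpotufe.

Fast rates under margin conditions are classical (Tsybakov, 2004; Tong, 2013). That such a condition holds at almost every threshold is immediate from Lebesgue's differentiation theorem, and we do not claim it as new. The assumption that a VC class contains the density-ratio level sets is also used by Shi et al. (2026), for testing trade-off functions. Our proofs use the Vitali covering argument (Mattila, 1995), a layer-cake formula akin to the mixture representation of the Brier score (Schervish, 1989), and Assouad's method (Tsybakov, 2009).

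## 2 Setup

### 2.1 Neyman-Pearson Classification

A *rule* is a measurable function $h:\mathcal X\to[0,1]$, giving the probability of declaring an outlier. Write $\mu(u)=\int u\,d\mu$. The Type-I error of $h$ is $\mu_0(h)$, and its target Type-II error is $1-\mu_T(h)$. The optimal target power and the target excess error at level $\alpha$ are

$$
P_T(\alpha)=\max\{\mu_T(h):\mu_0(h)\le\alpha\},\qquad \mathcal E_T(h,\alpha)=\big(P_T(\alpha)-\mu_T(h)\big)_+ ,
$$

where the maximum is over all rules. Define $P_S$ and $\mathcal E_S$ likewise. We write $|E|$ for the Lebesgue measure of $E\subset\mathbb R$.

### 2.2 Transfer Learning Setup

**Population Setup.** We assume throughout that the ratios $f=d\mu_S/d\mu_0$ and $g=d\mu_T/d\mu_0$ exist, and that

$$
\mu_0(f=l)=0\ \text{ for every } l,\qquad g\le B<\infty. \tag{2.1}
$$

The first condition says that the level sets of $f$ achieve every level. For $\lambda\in\mathbb R$ put

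$$
h_\lambda=\mathbf 1\{f\ge\lambda\},\qquad a(\lambda)=\mu_0(h_\lambda),\qquad \Delta(\lambda)=\mathcal E_T(h_\lambda,a(\lambda)).
$$

The set of *thresholds* is $\Lambda=\{\lambda:0<a(\lambda)<1\}\subset(0,\infty)$. By the Neyman-Pearson lemma, $h_\lambda$ is the almost surely unique source solution at level $a(\lambda)$. The source is thus equivalent to the target at that level exactly when $\Delta(\lambda)=0$.

**Definition 2.1 (Transfer exponent).** A number $\rho$ is a *transfer exponent* at $\lambda\in\Lambda$, or at the level $a(\lambda)$, if for some $C<\infty$

$$
\big(\mu_T(h_\lambda)-\mu_T(h)\big)_+^{\rho}\le C\,\mathcal E_S(h,a(\lambda))\qquad\text{for all rules with }\mu_0(h)\le a(\lambda).
$$

Such a $\rho$ is also an exponent within any hypothesis class containing $h_\lambda$.

**Remark 1 (Slack).** Kalan and Kpotufe (2023) require this inequality up to level $a(\lambda)+r$ for some $r>0$. We take $r=0$, because over all rules a positive slack excludes even simple examples.

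Let $\mu_0$ be uniform on $(0,1)$, with $f(v)=\frac12+v$ and $g(v)=2v$. Remove from $h_\lambda$ a short interval near $1$, and add an interval of equal source mass just below its boundary. The Type-I error grows arbitrarily little and the source power is unchanged. The target power drops, since $g/f$ is strictly increasing. So no exponent works for any $r>0$. We handle learners that exceed the level through Lemma 3.4 instead.

**Finite-Sample Setup.** The learner receives independent i.i.d. samples of sizes $n_0,n_S,n_T$ from $\mu_0,\mu_S,\mu_T$, with empirical measures $\hat\mu_0,\hat\mu_S,\hat\mu_T$. It returns a rule $\hat h_\alpha$ for each $\alpha\in(0,1)$. Learners are jointly measurable in all their arguments, and hypothesis classes satisfy the usual measurability conditions.

## 3 Transfer Exponents of Population Problems

The proofs of the first three results of this section are in Appendix A. Let $N_\rho$ be the set of $\lambda\in\Lambda$ at which $\rho$ is *not* a transfer exponent.

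**Theorem 3.1 (Size of the slow thresholds).** *Every triple satisfying (2.1) has the following two properties.*

*(i) For $\rho\ge2$, the set $N_\rho$ has zero Hausdorff measure in dimension $\frac1{\rho-1}$.*

*(ii) For $\rho\ge1$, the set $N_\rho\cap\{\Delta=0\}$ has zero Hausdorff measure in dimension $\frac1{2\rho-1}$.*

*In particular, $|N_2|=0$ and $|N_1\cap\{\Delta=0\}|=0$. Both dimensions are sharp:*

*(iii) There are a pair $(\mu_0,\mu_S)$ and two targets, all with ratios at most $2$, such that the first target has $\dim_HN_\rho=\frac1{\rho-1}$ for all $\rho\ge2$, and the second has $\Delta\equiv0$ and $\dim_HN_\rho=\frac1{2\rho-1}$ for all $\rho\ge1$.*

**Example 1.** The value $2$ in (i) cannot be lowered. Let $\mu_0$ be uniform on $(0,1)\times\{0,1\}$, with $f(v,y)=2v$ and $g(v,y)=2y$. If $h_\lambda$ has its boundary at $v_0$, exchange $(v_0,v_0+m)\times\{1\}$ for $(v_0-m,v_0)\times\{0\}$. The source loses power $m^2$ and the target loses $m$. Hence no $\rho<2$ is an exponent at any threshold.

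The exponent measures target loss relative to $h_\lambda$, including losses far smaller than $\Delta(\lambda)$. These do not affect the rate, and once they are absorbed the conversion becomes linear. Let

$$
\Delta_q(\lambda)=\sup_{|l-\lambda|\le q}\Delta(l).
$$

**Theorem 3.2 (Linear transfer).** *For every triple satisfying (2.1) and every $q>0$, there is a Borel set $E$ with $|E|\le q$ such that, for all $\lambda\in\Lambda\setminus E$ and all rules with $\mu_0(h)\le a(\lambda)$,*

$$
\mathcal E_T(h,a(\lambda))\ \le\ 4\,\Delta_q(\lambda)+\frac{22B}{q}\,\mathcal E_S(h,a(\lambda)).
$$

*If $g$ is unbounded, the same statement holds for each $B>0$ with $\int(g-B)_+\,d\mu_0$ added to the right side.*

One may prefer to count levels rather than thresholds. The next proposition says exactly when this is possible.

**Proposition 3.3 (Thresholds and levels).** *Fix $\mu_0$ and $\mu_S$. The following are equivalent.*

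*(a) The law of $f$ under $\mu_0$ is absolutely continuous.*

*(b) For every target with bounded ratio and $\Delta\equiv0$, the number $1$ is a transfer exponent at Lebesgue almost every level.*

Finally, the bounds of this section extend to rules that exceed the level, provided their source error is measured at their own level.

**Lemma 3.4 (Trimming).** *Let $\alpha=a(\lambda)$ and $\mu_0(h)\ge\alpha$. There is a rule $h^\flat\le h$ with $\mu_0(h^\flat)=\alpha$ and $\mathcal E_S(h^\flat,\alpha)\le\mathcal E_S(h,\mu_0(h))$.*

*Proof.* Since $\mu_0(hh_\lambda)\le\alpha$, we can multiply $h$ on $\{f<\lambda\}$ by a constant in $[0,1]$ to obtain a rule $h^\flat$ of Type-I error $\alpha$. Then $h_\lambda+h-h^\flat$ is a rule of Type-I error $\mu_0(h)$. Hence $P_S(\alpha)+\mu_S(h)-\mu_S(h^\flat)\le P_S(\mu_0(h))$, which is the claim. ∎

## 4 Finite-Sample Results

### 4.1 Class of Distributions

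Let $\mathcal H$ be a class of $\{0,1\}$-valued rules with VC dimension $1\le d_{\mathcal H}<\infty$. For $M\in[1,\infty]$ and $\bar\Delta\in[0,1]$, let $\mathcal F_{\mathcal H}(B,M,\bar\Delta)$ consist of the triples satisfying (2.1) and $f\le B$ such that:

- every $h_\lambda$ agrees $\mu_0$-almost surely with a member of $\mathcal H$, and $P_T(\alpha)$ is attained in $\mathcal H$ for every $\alpha\in(0,1)$;
- $\Delta(\lambda)\le\bar\Delta$ for all $\lambda$;
- the law of $f$ under $\mu_0$ has a density bounded by $M$.

The second condition is void for $\bar\Delta=1$, and the third is omitted for $M=\infty$. Some condition like the first is needed, because the results of Section 3 fail inside a misspecified class.

**Example 2.** Let $\mu_0$ be uniform on $[0,3)$, and let $\mathcal H$ consist of the indicators of $[t,t+1)\cup[2,2+u)$ for $t,u\in[0,1]$. Fix $\rho>1$. At the points $z,1+z,2+z$ with $z\in[0,1)$, let $f$ be proportional to $1+2z,\ 1+2z-z^{\rho-1},\ 1+z$, and let $g$ be proportional to $1,0,1$.

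At every level $\alpha\in[\frac13,\frac23]$, both problems are solved within $\mathcal H$ by $t=0$ and $u=3\alpha-1$. Increasing $t$ costs the source a multiple of $t^\rho$ and the target a multiple of $t$. So the exponent within $\mathcal H$ is at least $\rho$ on a whole interval of thresholds.

We now define the rate. For $q\in(0,1]$ and $\varepsilon_S,\varepsilon_T\in(0,\infty]$, put

$$
\kappa=\max\{q,1/M\},\qquad w=\min\{1,(\varepsilon_S/\kappa^2)^{1/3}\},
$$

$$
\psi(\bar\Delta;\varepsilon_S,\varepsilon_T)=\min\Big\{\bar\Delta+\sqrt{w\cdot\min\{w,\ \varepsilon_S/q^2,\ \varepsilon_T\}},\ \ \sqrt{\varepsilon_T}\Big\}.
$$

The number $w$ is the $\mu_0$-mass that the source sample leaves undecided. If $M=\infty$ and $q^2n_S\ge d$, then $\psi(\bar\Delta;d/n_S,d/n_T)$ has the order of (1.2).

### 4.2 Minimax Lower Bound

Say that $\mathcal H$ *shatters $d$ segments* if $\mathcal X$ contains a measurable copy of $\{1,\dots,d\}\times[0,1)$ on which $\mathcal H$ realizes every rule $(i,t)\mapsto\mathbf 1\{t\ge t_i\}$ with $t_1,\dots,t_d\in[0,1]$. Halfspaces in $\mathbb R^d$, axis-parallel boxes in $\mathbb R^d$ and unions of $d$ intervals all do so, and have $d_{\mathcal H}\asymp d$.

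**Theorem 4.1 (Minimax lower bound).** *There is a universal $c>0$ for which the following holds. Suppose that $\mathcal H$ shatters $d\ge2$ segments, $B\ge2$ and $0<q\le\frac1{112}$. Let $\psi=\psi(\bar\Delta;d/n_S,d/n_T)$. Consider any learner that, on each triple in $\mathcal F_{\mathcal H}(B,M,\bar\Delta)$, satisfies $\mu_0(\hat h_\alpha)\le\alpha+c\psi$ for all $\alpha$ with probability at least $\frac{25}{26}$. Then for some triple in this class, with probability at least $\frac1{26}$,*

$$
\big|\{\lambda\in\Lambda:\ \mathcal E_T(\hat h_{a(\lambda)},a(\lambda))\ge c\psi\}\big|>q.
$$

*The learner may know $\mu_0$ and may return randomized rules outside $\mathcal H$.*

### 4.3 Adaptive Rates

Fix $\delta\in(0,1)$. Let $A_0=\infty$ and

$$
A_n=\frac{d_{\mathcal H}}n\log\frac{e\max\{n,d_{\mathcal H}\}}{d_{\mathcal H}}+\frac1n\log\frac1\delta,
$$

which is nonincreasing in $n$. We use the relative deviation bound of Vapnik and Chervonenkis (1974), applied to the sets $\{h>h'\}$.

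**Lemma 4.2.** *There is a universal $c_0\ge1$ such that, for an i.i.d. sample of size $n$ from any $\mu$, with probability at least $1-\delta$,*

$$
|\hat\mu(u)-\mu(u)|\le c_0\min\Big\{\sqrt{A_n},\ \sqrt{\mu(|u|)A_n}+A_n\Big\}
$$

*for all $u$ of the form $h-h'$ or $|h-h'|$ with $h,h'\in\mathcal H\cup\{0\}$.*

Put $\epsilon_0=3c_0\sqrt{A_{n_0}}$, and let $c_1$ be a sufficiently large constant depending only on $B$.

> **Procedure at level $\alpha$.** If $\alpha+\epsilon_0\ge1$, return the constant rule $1$. Otherwise:
>
> 1. Let $\hat\alpha=\lceil n_0(\alpha+\epsilon_0/3)\rceil/n_0$ and $\hat{\mathcal H}=\{h\in\mathcal H:\hat\mu_0(h)=\hat\alpha\}$.
> 2. Let $\mathcal C$ consist of the $h\in\hat{\mathcal H}$ such that, for all $h'\in\hat{\mathcal H}$,
> $$\hat\mu_S(h'-h)\le c_1\Big(\sqrt{\hat\mu_0(|h'-h|)A_{n_S}}+A_{n_S}\Big).$$
> If this set is empty or $n_S=0$, take $\mathcal C=\hat{\mathcal H}$.
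> 3. Let $\tilde h$ maximize $\hat\mu_T$ over $\mathcal C$. Let $\hat h_T$ maximize $\hat\mu_T$ over $\{h\in\mathcal H:\hat\mu_0(h)\le\hat\alpha\}$.
> 4. Return $\hat h_T$ if $\hat\mu_T(\hat h_T-\tilde h)>c_0\sqrt{A_{n_T}}$, and $\tilde h$ otherwise.

When $n_T=0$ we set $\hat\mu_T=0$. The procedure does not use $q$, $M$ or $\Delta$.

**Theorem 4.3 (Adaptive upper bound).** *Let the triple belong to $\mathcal F_{\mathcal H}(B,M,1)$, and let $n_0\ge n_S$. There are nonrandom sets $E_q$ with $|E_q|\le q$ such that the following hold with probability at least $1-3\delta$. For all $\alpha$, we have $\mu_0(\hat h_\alpha)\le\alpha+\epsilon_0$. For all $q\in(0,1]$ and $\lambda\in\Lambda\setminus E_q$,*

$$
\mathcal E_T(\hat h_{a(\lambda)},a(\lambda))\le C\,\psi\big(\Delta_q(\lambda);A_{n_S},A_{n_T}\big),
$$

*where $C$ depends only on $B$.*

**Remark 2.** For classes shattering $d\asymp d_{\mathcal H}$ segments, the two theorems match up to logarithms once the common class is abundant enough that $\epsilon_0\le c\psi$. We make no claim of optimality in $n_0$.

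**Remark 3 (Most levels).** If $M<\infty$, the levels not covered by Theorem 4.3 have measure at most $\mu_0(f\in E_q)\le Mq$. In the proof of Theorem 4.1, the bad levels have measure greater than $q$. For constant $M$, the two theorems therefore also give the minimax rate outside a fraction $q$ of the levels.

With $\bar\Delta=0$, $n_T=0$ and $n_S\ge d$, this rate is $\min\{(d/n_S)^{1/3},\,q^{-1}(d/n_S)^{2/3}\}$. Thus levels with error of order $(d/n_S)^{1/3}$ do occur, but up to logarithms they occupy only a fraction $(d/n_S)^{1/3}$ of the curve.

*Proof of Theorem 4.3.* Write $\varepsilon_S=A_{n_S}$ and $\varepsilon_T=A_{n_T}$. Implicit constants depend only on $B$. We work on the event that Lemma 4.2 holds for all three samples. The case $\alpha+\epsilon_0\ge1$ is trivial, so we exclude it.

**Type-I error.** Since $1/n_0\le\epsilon_0/3$, we have $\alpha+\epsilon_0/3\le\hat\alpha\le\alpha+2\epsilon_0/3$. Hence $\mu_0(\hat h_T)\le\alpha+\epsilon_0$, and

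$$
\alpha\le\mu_0(h)\le\alpha+\epsilon_0\qquad\text{for all }h\in\hat{\mathcal H}. \tag{4.1}
$$

The values of $f$ on the $\mu_0$-sample are almost surely distinct. Choosing a rational $l$ between two consecutive values shows that $\hat{\mathcal H}$ contains a rule $h^\circ$ that agrees almost surely with $h_l$.

**The final comparison.** A target solution $h_T^*\in\mathcal H$ at level $\alpha$ has $\hat\mu_0(h_T^*)\le\hat\alpha$, so $\hat\mu_T(h^*_T)\le\hat\mu_T(\hat h_T)$. The returned rule has empirical power at least $\hat\mu_T(\hat h_T)-c_0\sqrt{\varepsilon_T}$. Moreover, the first case of step 4 occurs only if $\mu_T(\hat h_T)>\mu_T(\tilde h)$. Therefore

$$
\mathcal E_T(\hat h_\alpha,\alpha)\le\min\{\mathcal E_T(\tilde h,\alpha),\ 2c_0\sqrt{\varepsilon_T}\}. \tag{4.2}
$$

If $\varepsilon_S>1$, then $\psi\ge\min\{1,\sqrt{\varepsilon_T}\}$ and we are done. Assume from now on that $\varepsilon_S\le1$, so that $\varepsilon_S\le w$.

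**Source error on $\mathcal C$.** For $h\in\hat{\mathcal H}$, let $D=\mu_0(|h-h^\circ|)$ and $\eta=\sqrt{D\varepsilon_S}+\varepsilon_S$. Since $A_{n_0}\le\varepsilon_S$ and $\hat\mu_0(h-h^\circ)=0$, Lemma 4.2 gives $|\mu_0(h-h^\circ)|\lesssim\eta$. It also shows that replacing $D$ by its empirical version changes $\eta$ by at most a constant factor.

The function $P_S$ is $B$-Lipschitz, $\mu_S(h^\circ)=P_S(\mu_0(h^\circ))$, and $\mu_S(|h-h^\circ|)\le BD$. Hence

$$
0\le P_S(\mu_0(h))-\mu_S(h)=\hat\mu_S(h^\circ-h)+O(\eta).
$$

For $c_1$ large, this shows that $h^\circ$ passes the test in step 2. For $h\in\mathcal C$, it shows that $\mathcal E_S(h,\mu_0(h))\lesssim\eta$.

**Localization.** Let $E_q$ be the union of two sets. The first is the set of Theorem 3.2 for $q/2$. The second is the cover given by Lemma A.1 for $\Psi=-a$, $\beta=1$ and $K=10/q$. Then $|E_q|\le q$.

Fix $\lambda\in\Lambda\setminus E_q$ and $\alpha=a(\lambda)$. By the choice of $E_q$ if $\kappa=q$, and by the density bound otherwise,

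$$
\mu_0(|f-\lambda|\le s)\le20s/\kappa\qquad\text{for all }s>0.
$$

Take $h\in\mathcal C$. By (4.1), Lemma 3.4 applies and gives a rule $h^\flat$ with $\mathcal E_S(h^\flat,\alpha)\lesssim\eta$. By identity (A.1),

$$
\mu_0(|h^\flat-h_\lambda|)\le\inf_{s>0}\Big(\frac{20s}\kappa+\frac{\mathcal E_S(h^\flat,\alpha)}s\Big)\lesssim\sqrt{\eta/\kappa}.
$$

We have $h\ge h^\flat$ and, almost surely, $h^\circ\ge h_\lambda$. By (4.1), both differences have $\mu_0$-mass at most $\epsilon_0\lesssim\sqrt{\eta/\kappa}$. Thus $\kappa D^2\lesssim\sqrt{D\varepsilon_S}+\varepsilon_S$, which gives $D\lesssim(\varepsilon_S/\kappa^2)^{1/3}+(\varepsilon_S/\kappa)^{1/2}$. Since also $D\le1$, we obtain

$$
D\lesssim w,\qquad\mathcal E_S(h^\flat,\alpha)\lesssim\sqrt{w\varepsilon_S}\qquad\text{for all }h\in\mathcal C.
$$

**Target error.** Theorem 3.2, applied to $\tilde h^\flat\le\tilde h$, gives

$$
\mathcal E_T(\tilde h,\alpha)\lesssim\Delta_q(\lambda)+\sqrt{w\varepsilon_S}/q.
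$$

Since $h^\circ\ge h_\lambda$, we also have $\mathcal E_T(\tilde h,\alpha)\le\Delta(\lambda)+(\mu_T(h^\circ-\tilde h))_+$. Now $\mu_T(|h^\circ-\tilde h|)\lesssim w$ and $\hat\mu_T(h^\circ-\tilde h)\le0$. By Lemma 4.2,

$$
\mu_T(h^\circ-\tilde h)\lesssim\min\{w,\ \sqrt{w\varepsilon_T}+\varepsilon_T\}\le2\min\{w,\ \sqrt{w\varepsilon_T}\}.
$$

Together with (4.2), these bounds prove the theorem. ∎

## 5 Overview of Proof of Theorem 4.1 (Minimax Lower Bound)

At a single level, a lower bound can place the entire rise of the target ratio at one boundary. Here the learner must fail on a set of thresholds of measure $q$, so the rise has to be divided among many boundaries.

We pair up the segments and cut them into $L\asymp1/w$ cells. In each cell, a hidden bit decides which member of each pair ranks higher. Source and target follow the same ranking, and the law of the source ratio does not depend on the bits. The target ratio jumps by $J$ in the middle of each of $m$ cells, which together span an interval of thresholds of length at least $112q$.

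Boundedness requires $mJ\lesssim1$, and hiding the bits from the target sample requires $J^2\lesssim dL/n_T$. A learner that cannot read the bits loses power of order $J/L$ near the middle of each such cell. A second family, in which the source does not depend on the bits, yields the term involving $\bar\Delta$. Appendix B gives the details.

## Appendix A (Transfer Exponents of Population Problems)

Let $\alpha=a(\lambda)$ and $\mu_0(h)\le\alpha$. Subtracting a constant from each ratio gives, for every $\theta\ge0$,

$$
\mathcal E_S(h,\alpha)=\int|h-h_\lambda|\,|f-\lambda|\,d\mu_0+\lambda\,(\alpha-\mu_0(h)), \tag{A.1}
$$

$$
\mu_T(h_\lambda-h)\le\int|h-h_\lambda|\,|g-\theta|\,d\mu_0+\theta\,(\alpha-\mu_0(h)). \tag{A.2}
$$

We also need a standard covering estimate.

**Lemma A.1.** *Let $\Psi:\mathbb R\to\mathbb R$ be nondecreasing with total increase at most $V$, and let $\beta\in(0,1]$ and $K>0$. The points $\lambda$ that violate*

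$$
|\Psi(l)-\Psi(\lambda)|\le K|l-\lambda|^\beta\quad\text{for all }l \tag{A.3}
$$

*can be covered by countably many intervals $I_j$ with $\sum_j|I_j|^\beta\le5V/K$. Hence the points that violate (A.3) for every $K$ form a set of zero $\beta$-dimensional Hausdorff measure.*

*Proof.* Each violating point is an endpoint of an interval $[x,y]$ with $x<y$ and $\Psi(y)-\Psi(x)>K(y-x)^\beta$. These intervals have bounded length. The Vitali covering lemma gives a countable disjoint subfamily whose fivefold dilates cover them all. The increments of $\Psi$ over this subfamily sum to at most $V$. ∎

### A.1 Proof of Theorem 3.1

Write $\epsilon=\mathcal E_S(h,\alpha)\le1$. If $\epsilon=0$, then $h=h_\lambda$ almost surely by (A.1), so we may assume $\epsilon>0$.

**Part (i).** Let $\beta=1/(\rho-1)$ and $\Psi=-a$. By Lemma A.1, it suffices to treat thresholds $\lambda$ that satisfy (A.3) for some $K$. For these, $\mu_0(|f-\lambda|\le s)\le2Ks^\beta$ for all $s>0$. By (A.1),

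$$
\mu_T(h_\lambda-h)\le B\,\mu_0(|h-h_\lambda|)\le B(2Ks^\beta+\epsilon/s).
$$

For $s=\epsilon^{1/(1+\beta)}$, the right side equals $B(2K+1)\epsilon^{1/\rho}$.

**Part (ii).** Let $\beta=1/(2\rho-1)$. Define two nondecreasing functions with values in $[0,B]$ by

$$
\phi_+(l)=\operatorname*{ess\,sup}_{\{f\le l\}}g,\qquad\phi_-(l)=\operatorname*{ess\,inf}_{\{f\ge l\}}g.
$$

When the set in question is $\mu_0$-null, we take the values $0$ and $B$ respectively. Let $\Psi=-a+\phi_++\phi_-$. It suffices to treat $\lambda\in\Lambda$ with $\Delta(\lambda)=0$ that satisfy (A.3) for some $K$. Each of the three monotone summands then satisfies (A.3) too.

We claim that $\phi_+(\lambda)\le\phi_-(\lambda)$. Otherwise there are sets of positive measure in $\{f<\lambda\}$ and in $\{f>\lambda\}$, with $g$ uniformly larger on the first. Moving a little Type-I error from the second to the first would raise the target power, contradicting $\Delta(\lambda)=0$.

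Put $\theta=\phi_+(\lambda)$. Almost surely, $g\le\phi_+(l)$ for all rational $l\ge f$, and $g\ge\phi_-(l)$ for all rational $l\le f$. Apply (A.3) and let $l$ tend to $f$. With the claim, this gives almost surely

$$
0\le g-\theta\le K(f-\lambda)^\beta\ \text{ on }\{f>\lambda\},\qquad0\le\theta-g\le K(\lambda-f)^\beta\ \text{ on }\{f<\lambda\}.
$$

Split the integral in (A.2) at $|f-\lambda|=s$, and use $z^\beta\le s^{\beta-1}z$ for $z>s$. Together with (A.1), this yields

$$
\mu_T(h_\lambda-h)\le2K^2s^{2\beta}+Ks^{\beta-1}\epsilon+B\epsilon/\lambda.
$$

Take $s=\epsilon^{1/(1+\beta)}$. Since $2\beta/(1+\beta)=1/\rho$, the right side is at most $(2K^2+K+B/\lambda)\epsilon^{1/\rho}$.

**Part (iii).** For $\beta\in(0,1)$, let $\tau=2^{-1/\beta}<\frac12$. Write $v\in[0,1)$ as $\sum_{j\ge1}b_j2^{-j}$, with binary digits not eventually all $1$, and put

$$
Q_\beta(v)=(1-\tau)\sum_{j\ge1}b_j\tau^{j-1}.
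$$

This function maps $[0,1)$ into itself, is strictly increasing, and has mean $\frac12$. Up to a countable set, its range is a self-similar Cantor set of dimension $\beta$. On each half-open dyadic interval of length $2^{-n}$ it varies by at most $2^{-n/\beta}$.

Enumerate the rationals of $(0,1)$ as $\beta_1,\beta_2,\dots$. On the $i$-th block $[2^{-i},2^{1-i})$, put $Q(v)=2^{-i}\big(1+Q_{\beta_i}(2^iv-1)\big)$. Then $Q$ is strictly increasing on $(0,1)$ and has mean $\frac12$. Let $\mu_0$ be uniform on $(0,1)\times\{0,1\}$, and set

$$
f(v,y)=2Q(v),\qquad g_1(v,y)=2y,\qquad g_2(v,y)=2v.
$$

The second target has $\Delta\equiv0$.

Let $v_0$ be a non-dyadic point of the $i$-th block, and let $\lambda=2Q(v_0)$, so that $h_\lambda=\mathbf 1\{v\ge v_0\}$. The digits of $v_0$ contain the pattern $01$ infinitely often. So for arbitrarily small $m$, the interval $(v_0-m,v_0+m)$ lies inside a dyadic interval of length $4m$, on which $f$ varies by $O(m^{1/\beta_i})$.

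The exchange of Example 1 preserves the Type-I error. It costs the source $O(m^{1+1/\beta_i})$, the first target $m$, and the second target $m^2$. Hence $\lambda\in N_\rho$ for the first target if $\beta_i<1/(\rho-1)$, and for the second target if $\beta_i<1/(2\rho-1)$. As $v_0$ varies over the block, these thresholds form a set of dimension $\beta_i$. Taking the supremum over the admissible $i$ gives lower bounds that match (i) and (ii). ∎

### A.2 Proof of Theorem 3.2

**Rearranging the target.** The variable $U=a(f)$ is uniform under $\mu_0$, and $\{f\ge l\}=\{U\le a(l)\}$ almost surely. Let $g^*(u)=\inf\{t\ge0:\mu_0(g>t)\le u\}$ be the decreasing rearrangement of $g$, and set

$$
\phi=g^*\circ a,\qquad\tilde g=\phi(f).
$$

Then $\phi:\mathbb R\to[0,B]$ is nondecreasing, $\phi(0)=0$, and $\tilde g$ has the same law as $g$ under $\mu_0$. By the Neyman-Pearson lemma, $P_T(\alpha)=\int_0^\alpha g^*$. Hence, for every $l\in\mathbb R$,

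$$
\Delta(l)=\int_{f\ge l}(\tilde g-g)\,d\mu_0=\int_{f<l}(g-\phi(l))_+\,d\mu_0+\int_{f\ge l}(\phi(l)-g)_+\,d\mu_0. \tag{A.4}
$$

The second equality uses $\int_{f\ge l}(\tilde g-\phi(l))\,d\mu_0=\int(\tilde g-\phi(l))_+\,d\mu_0=\int(g-\phi(l))_+\,d\mu_0$.

Let $\chi$ be the projection onto a closed interval, so that $\zeta(t)=t-\chi(t)$ is nondecreasing. Then $\zeta(\tilde g)$ has the law of $\zeta(g)$ and takes its largest values on $\{f\ge l\}$. Thus $\int_{f\ge l}(\zeta(\tilde g)-\zeta(g))\,d\mu_0\ge0$, that is,

$$
\int_{f\ge l}\big(\chi(\tilde g)-\chi(g)\big)\,d\mu_0\le\Delta(l). \tag{A.5}
$$

**A local quadratic bound.** Let $K=11B/q$ and $\ell=B/K=q/11$. For $i\in\mathbb Z$, put

$$
l_i^-=(i-1)\ell,\qquad l_i^+=(i+2)\ell,\qquad\theta_i^\pm=\phi(l_i^\pm),\qquad\delta_i=\sup_{[l_i^-,l_i^+]}\Delta.
$$

Let $\chi_i$ be the projection onto $[\theta_i^-,\theta_i^+]$, and let $e_i=\chi_i(\tilde g)-\chi_i(g)$. The two terms of $e_i$ have the same law, so

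$$
\int e_i^2\,d\mu_0=2\int\big(\chi_i(\tilde g)-\theta_i^-\big)e_i\,d\mu_0=2\int_{\theta_i^-}^{\theta_i^+}\int_{\tilde g>t}e_i\,d\mu_0\,dt.
$$

For $\theta_i^-\le t<\theta_i^+$, the set $\{\tilde g>t\}$ is almost surely $\{f\ge l\}$, where $l=\inf\{\phi>t\}\in[l_i^-,l_i^+]$. By (A.5),

$$
\int e_i^2\,d\mu_0\le2(\theta_i^+-\theta_i^-)\,\delta_i. \tag{A.6}
$$

**The exceptional set.** Define

$$
\xi_i(\lambda)=\int\big(|e_i|-K|f-\lambda|\big)_+\,d\mu_0.
$$

Fubini's theorem gives $\int_{\mathbb R}\xi_i(\lambda)\,d\lambda=K^{-1}\int e_i^2\,d\mu_0$. By (A.6) and Markov's inequality,

$$
|\{\xi_i>\delta_i\}|\le2(\theta_i^+-\theta_i^-)/K.
$$

This also holds if $\delta_i=0$, since the set is then empty. Each increment of $\phi$ along the grid is counted three times, so $\sum_i(\theta_i^+-\theta_i^-)\le3B$.

Let $E$ be the union of all the sets $\{\xi_i>\delta_i\}$ and of the cover in Lemma A.1 for $\Psi=\phi$ and $\beta=1$. Then $|E|\le(6B+5B)/K=q$.

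**The inequality.** Let $\lambda\in\Lambda\setminus E$ and $\theta=\phi(\lambda)$, and choose $i$ with $i\ell\le\lambda<(i+1)\ell$. By (A.3), $|\tilde g-\theta|\le K|f-\lambda|$ and $\theta=\phi(\lambda)-\phi(0)\le K\lambda$. We claim that

$$
|g-\theta|\le2K|f-\lambda|+\big(|e_i|-K|f-\lambda|\big)_++(g-\theta_i^+)_+\mathbf 1\{f<l_i^+\}+(\theta_i^--g)_+\mathbf 1\{f\ge l_i^-\}.
$$

Where $|f-\lambda|\ge\ell$, this holds because $|g-\theta|\le B=K\ell$. Elsewhere we have $l_i^-<f<l_i^+$, so $\chi_i(\tilde g)=\tilde g$. The claim then follows from

$$
|g-\theta|\le|g-\chi_i(g)|+|e_i|+|\tilde g-\theta|.
$$

Each of the last three terms in the claim has integral at most $\delta_i$. For the first of them this is the choice of $E$, and for the other two it is (A.4). Insert the claim into (A.2) and compare with (A.1) to obtain

$$
\mu_T(h_\lambda-h)\le2K\,\mathcal E_S(h,a(\lambda))+3\delta_i.
$$

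Adding $\Delta(\lambda)\le\delta_i$ and using $\delta_i\le\Delta_q(\lambda)$ proves the inequality.

**Unbounded ratios.** The argument never used $\int g\,d\mu_0=1$, so it applies to $\min\{g,B\}$ in place of $g$. Inequality (A.5) needs only integrability of $g$, and it shows that this truncation does not increase $\Delta$. Undoing the truncation increases the excess error by at most $\int(g-B)_+\,d\mu_0$. ∎

### A.3 Proof of Proposition 3.3

Let $f^*$ be the decreasing rearrangement of $f$, and let $U=a(f)$. Then $f^*$ is strictly decreasing, $a(f^*(\alpha))=\alpha$, and $f=f^*(U)$ almost surely. For a Borel set $N$, we have $|\{\alpha:f^*(\alpha)\in N\}|=\mu_0(f\in N)$. Therefore (a) implies (b) by Theorem 3.1(ii).

Suppose that (a) fails. Choose a Lebesgue-null Borel set $N$ with $\mu_0(f\in N)>0$. For every open $O\supset N$, monotonicity gives $\int_{\{f^*\in O\}}|(f^*)'|\le|O|$, as one sees by treating each component of $O$ separately. Thus $(f^*)'(\alpha)=0$ on a set of levels of positive measure.

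Take $g=2(1-U)$, for which $\Delta\equiv0$. At each such level, exchange $\{\alpha-m<U\le\alpha\}$ for $\{\alpha<U\le\alpha+m\}$. This costs the source $o(m^2)$ and the target $2m^2$. So $1$ is not an exponent there, and (b) fails. ∎

## Appendix B: Proof of Theorem 4.1 (Minimax Lower Bound)

Write $\varepsilon_S=d/n_S$, $\varepsilon_T=d/n_T$ and $\psi_0=\sqrt{w\min\{w,\varepsilon_S/q^2,\varepsilon_T\}}$. Then

$$
\psi\le2\max\big\{\psi_0,\ \min\{\bar\Delta,\sqrt{\varepsilon_T}\}\big\}.
$$

We give one family of triples for each term of the maximum, and use the family with the larger term. All implicit constants in this appendix are universal.

### B.1 Construction and Reduction to Testing

Let $k=\lfloor d/2\rfloor$. The parameters of the construction are integers $1\le m\le L$ and numbers $s\in[1/M,1]$ and $J>0$, with

$$
mJ\le\tfrac12,\qquad ms/L\ge112q. \tag{B.1}
$$

**Distribution $\mu_0$.** Write the points of $2k$ shattered segments as $(p,\iota,t)\in\{1,\dots,k\}\times\{0,1\}\times[0,1)$, and let $\mu_0$ be uniform on them. A point lies in *cell* $j=\lfloor Lt\rfloor$, at position $z=Lt-j$. For an array of bits $\sigma=(\sigma_{pj})$, define the rank

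$$
V_\sigma(p,\iota,t)=\frac1L\Big(j+\frac{\mathbf 1\{\iota=\sigma_{pj}\}+z}2\Big).
$$

For every $\sigma$, the variable $V_\sigma$ is uniform on $[0,1)$. It is strictly increasing and right-continuous along each segment, so $\mathcal H$ realizes every rule $\mathbf 1\{V_\sigma\ge v\}$.

**Distributions $\mu_S^\sigma$ and $\mu_T^\sigma$.** Let $v_j=(j+\frac12)/L$, $\alpha_j=1-v_j$ and $H_j=\mathbf 1\{V_\sigma\ge v_j\}$. Define the ratios

$$
f_\sigma=1+s\big(V_\sigma-\tfrac12\big),\qquad g_\sigma=1+J\sum_{j=0}^{m-1}(H_j-\alpha_j).
$$

Both have mean $1$ and take values in $[\frac12,\frac32]$. The law of $f_\sigma$ has density $1/s\le M$. The rule $\mathbf 1\{V_\sigma\ge1-\alpha\}$ solves both problems at level $\alpha$. On $\Lambda$ we have $a(\lambda)=\frac12-(\lambda-1)/s$, whatever $\sigma$ is.

**Excess error.** Let $I$ be the set of levels $\alpha$ with $|\alpha-\alpha_j|\le1/(16L)$ for some $j<m$, so that $|I|=m/(8L)$. Fix such $\alpha$ and $j$.

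Let $\theta\le2$ be the midpoint of the two values of $g_\sigma$ on cell $j$. Then $g_\sigma-\theta\ge J/2$ where $H_j=1$, and $g_\sigma-\theta\le-J/2$ where $H_j=0$, with equality on cell $j$. The solution at level $\alpha$ differs from $H_j$ only within cell $j$. Hence

$$
P_T(\alpha)-\mu_T(H_j)=\theta(\alpha-\alpha_j)-\tfrac J2|\alpha-\alpha_j|.
$$

For any rule $h$, we also have

$$
\mu_T(H_j-h)\ge\tfrac J2\,\mu_0(|H_j-h|)+\theta(\alpha_j-\mu_0(h)).
$$

Put $Z_\alpha=L\int_{\text{cell }j}|\hat h_\alpha-H_j|\,d\mu_0\in[0,1]$. Adding the two displays shows that, for $r\ge0$,

$$
Z_\alpha\ge\tfrac18\ \text{ and }\ \mu_0(\hat h_\alpha)\le\alpha+r\quad\Longrightarrow\quad\mathcal E_T(\hat h_\alpha,\alpha)\ge\frac J{32L}-2r. \tag{B.2}
$$

**KL divergence bound.** Flipping one bit changes the ratios only on a set of $\mu_0$-mass $1/(kL)$. There it changes $f_\sigma$ by $s/(2L)$ and $g_\sigma$ by at most $J$. Bounding KL by $\chi^2$, the divergence between the two laws of the data is at most

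$$
\frac{n_Ss^2}{2kL^3}+\frac{2n_TJ^2}{kL}. \tag{B.3}
$$

The first term is absent if the source is held fixed. In both families below the divergence is at most $\frac12$. By Pinsker's inequality, the total variation distance is then at most $\frac12$.

**Many levels fail together.** Draw $\sigma$ uniformly at random. At a point $x=(p,\iota,t)$ of cell $j$, we have $H_j(x)=\mathbf 1\{\iota=\sigma_{pj}\}$. The total variation bound gives $\mathbb E|\hat h_\alpha(x)-H_j(x)|\ge\frac14$. Thus $\mathbb EZ_\alpha\ge\frac14$, and so $\mathbb P(Z_\alpha\ge\frac18)\ge\frac17$ for every $\alpha\in I$.

Let $Y$ be the fraction of $I$ on which $Z_\alpha\ge\frac18$. By Fubini's theorem, $\mathbb EY\ge\frac17$, and so $\mathbb P(Y>\frac1{14})\ge\frac1{13}$. The last bound must then hold for some fixed $\sigma$.

Suppose the learner meets its Type-I guarantee with slack $r\le J/(128L)$. For this $\sigma$, with probability at least $\frac1{13}-\frac1{26}=\frac1{26}$, the guarantee holds and $Y>\frac1{14}$. By (B.2), the excess error is then at least $J/(64L)$ on a set of levels of measure greater than $m/(112L)$. The corresponding thresholds have measure greater than $ms/(112L)\ge q$.

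It remains to choose the parameters so that $J/L$ has the required order.

### B.2 The Term $\psi_0$

Use the triples with ratios $(f_\sigma,g_\sigma)$, which have $\Delta\equiv0$. Choose

$$
s=\max\{112q,1/M\},\qquad L=\max\big\{1,\lceil(2n_Ss^2/k)^{1/3}\rceil\big\},
$$

$$
m=\lceil112qL/s\rceil,\qquad J=\min\Big\{\frac1{2m},\sqrt{\frac{kL}{8n_T}}\Big\}.
$$

Then $m\le L$, condition (B.1) holds, and each term of (B.3) is at most $\frac14$. Since $s\asymp\kappa$ and $k\asymp d$, we have $1/L\asymp w$. Using $m\le1+112qL/s$, we get

$$
J/L\gtrsim\min\big\{w,\ \kappa w^2/q,\ \sqrt{w\varepsilon_T}\big\}.
$$

If $w<1$, then $\kappa w^2=\sqrt{w\varepsilon_S}$. If $w=1$, then $\kappa w^2/q\ge w$. In both cases $J/L\gtrsim\psi_0$.

### B.3 The Term $\min\{\bar\Delta,\sqrt{\varepsilon_T}\}$

We may assume $\bar\Delta>0$. Choose

$$
s=L=m=1,\qquad J=\min\Big\{\frac{\bar\Delta}2,\sqrt{\frac k{8n_T}}\Big\}.
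$$

Fix one array $\sigma^0$, and use the triples with ratios $(f_{\sigma^0},g_\sigma)$. The values of $g_\sigma$ lie in an interval of length $J$. So any two rules of equal Type-I error differ in target power by at most $J$, and $\Delta(\lambda)\le\bar\Delta$ for all $\lambda$. These triples therefore belong to $\mathcal F_{\mathcal H}(B,M,\bar\Delta)$.

Condition (B.1) holds, and the divergence is at most $\frac14$. The derivation of (B.2) involved only the target, and the function $a$ is unchanged. So the reduction of Section B.1 applies, with $J/L\gtrsim\min\{\bar\Delta,\sqrt{\varepsilon_T}\}$.

One of the two families thus has $J/L\ge c'\psi$ for a universal $c'>0$. Taking $c=c'/128$ proves the theorem. ∎
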